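\documentclass[a4paper,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\weak}{\mathcal{R}(\mathfrak{X})}
\newcommand{\lin}{\mathcal{L}(\mathfrak{X})}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Arrow's Axioms in Social Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social ranking solution (SRS) turns a ranking of coalitions into a weak order of individuals. In this model, Arrow's independence requires that two individuals be compared only through the coalitions containing exactly one of them. We determine the form of every independent SRS that is neutral or weakly Paretian, for $n\geq5$ individuals and coalitional rankings without ties. Once it is known which coalitions beat their complements, each comparison is either settled or decided by the best or the worst coalition of a specified family. Two consequences follow. If only coalitions of one size $k\neq n/2$ count, then independence, neutrality, and weak Pareto characterize the lexicographic excellence solution and its dual, even with ties. On uniformly random strict rankings, the largest probability with which an independent, weakly Paretian SRS agrees with ceteris paribus majority on a given pair tends to $\frac12+\frac1\pi\arcsin\frac23\approx0.732$ as $n\to\infty$.
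\end{abstract}

\begin{keyword}
Social ranking solution \sep Independence axioms \sep Arrow's theorem \sep Lexicographic excellence solution \sep Ceteris paribus majority
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{section:introduction}

Arrow's theorem \cite{Arrow} describes what remains possible when a transitive ranking must respect unanimity and ignore irrelevant information. This study asks the same question for social ranking solutions (SRSs), which rank individuals on the basis of a ranking of their coalitions \cite{MO}.

Suzuki, Aleandri, and Moretti \cite{SAM} compare seven independence axioms for SRSs. Two of them, \textit{strong slide independence} (SSI) and \textit{independence of the irrelevant coalitions} (IIC), have a common consequence: coalitions containing both or neither of $x$ and $y$ do not affect the comparison of $x$ and $y$. This principle is also one part of coalitional anonymity \cite{BLM}. Suzuki \cite{Suzuki} states it separately, for profiles of coalitional rankings, as \textit{independence of nondiscriminating sets} (INDS), and treats it as the counterpart of Arrow's condition. It is satisfied by the \textit{lexicographic excellence solution} (lex-cel), by its dual \cite{BLM}, and by \textit{ceteris paribus} (CP) \textit{majority} \cite{Haret}, which is not transitive.

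Table \ref{table:literature} lists several characterizations of lex-cel. Each assumes that different coalitions are interchangeable in some sense, and each adds independence from the worst set or consistency. These results therefore do not tell us what INDS and transitivity imply without such assumptions.

\begin{table}[h]
\centering
\caption{Earlier characterizations of lex-cel}\label{table:literature}
\begin{tabular}{|l|l|}
\hline
Bernardi et al.\ \cite{BLM} & NT, CA, monotonicity, and IWS\\\hline
Aleandri et al.\ \cite{AFM} & symmetry, CA, strict desirability, and IWS\\\hline
Suzuki and Horita \cite{SH} & NT, weak CA, complete dominance, and consistency\\\hline
Suzuki et al.\ \cite{SAM} & WIVIP, SSI, and IWS\\\hline
\end{tabular}
\par\vspace{5pt}
{\footnotesize NT: neutrality; CA: coalitional anonymity; IWS: independence from the worst set; WIVIP: a unanimity condition on rankings with two classes.}
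\end{table}

Our main result (Theorem \ref{theorem:main}) answers this question for $n\geq5$ individuals and linear orders of coalitions, assuming only neutrality (NT) or weak Pareto (WP). An independent SRS has just two means of comparing $x$ and $y$. It can count, size by size, the coalitions of $x$ that beat their complements. It can then consult one extreme coalition, as lex-cel and its dual do.

Table \ref{table:overview} also shows two consequences. When complementary coalitions are never compared, Arrow's axioms leave only lex-cel and its dual on a set of sizes (Theorem \ref{theorem:teams}). When all coalitions are compared, counting gives a different solution, the \textit{contest rule}. On uniformly random linear orders, it is asymptotically as close to CP majority as these axioms allow (Theorem \ref{theorem:CP}).

\begin{table}[h]
\centering
\caption{Summary of the theorems ($n\geq5$)}\label{table:overview}
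\small
\begin{tabular}{|l|p{3.7cm}|l|p{3.4cm}|}
\hline
Thm. & Input & Axioms & Conclusion\\\hline\hline
\ref{theorem:main} & linear orders & INDS; NT or WP & two-stage SRS\\\hline
\ref{theorem:teams}(i) & linear orders, no complementary sizes & INDS, WP & lex-cel or its dual on a set of sizes\\\hline
\ref{theorem:teams}(ii) & weak orders, one size $k\neq n/2$ & INDS, WP, NT & lex-cel or its dual\\\hline
\ref{theorem:CP} & uniformly random linear order & INDS; NT or WP & best agreement with CP majority tends to $0.732\ldots$\\\hline
\end{tabular}
\end{table}

The closest results outside social ranking concern ordinally comparable utilities. There, Arrow's axioms and anonymity allow any rank, such as the median, to be decisive \cite{Gevers,Roberts}. Leximin and leximax are singled out by adding strong Pareto and separability \cite{AG}. We borrow the first steps of that theory (Lemmas \ref{lemma:neutral} and \ref{lemma:key}). The new point is that the overlap between coalitions makes assumptions of anonymity and separability unnecessary.

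Section \ref{section:model} gives the definitions, Section \ref{section:results} states and proves the results, and Section \ref{section:conclusion} discusses what remains open.

\section{Model}\label{section:model}

Let $X=[n]:=\{1,\dots,n\}$ be the set of individuals and $\mathfrak{X}:=2^X$. We assume $n\geq5$ throughout and write $S+x$ for $S\cup\{x\}$. The sets of weak orders and of linear orders on a set $A$ are denoted by $\mathcal{R}(A)$ and $\mathcal{L}(A)$.

\begin{definition}
Let $\mathcal{D}$ be $\lin$ or $\weak$. An \textit{SRS on $\mathcal{D}$} is a function $R:\mathcal{D}\to\mathcal{R}(X)$.
\end{definition}

We write $R_\succsim$ for $R(\succsim)$, and $P_\succsim$ and $I_\succsim$ for its asymmetric and symmetric parts. The \textit{outcome} for $(x,y)$ is $1$, $0$, or $-1$ according as $xP_\succsim y$, $xI_\succsim y$, or $yP_\succsim x$. A coalition is \textit{discriminating} for $x,y$ if it contains exactly one of them. Its complement is then discriminating as well.

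\begin{definition}
An SRS satisfies the following axioms if the stated condition holds for all inputs and all distinct $x,y\in X$.
\begin{itemize}
\item \textit{INDS}: the outcome for $(x,y)$ depends only on the restriction of $\succsim$ to the discriminating coalitions.
\item \textit{IIC}: the outcome for $(x,y)$ depends only on the CP comparisons, that is, those between $S+x$ and $S+y$ for $S\subseteq X\setminus\{x,y\}$.
\item \textit{WP}: if $S+x\succ S+y$ for all $S\subseteq X\setminus\{x,y\}$, then $xP_\succsim y$.
\item \textit{NT}: $xR_\succsim y\iff\pi(x)R_{\succsim_\pi}\pi(y)$ for every permutation $\pi$ of $X$, where $\succsim_\pi:=\{(\pi(S),\pi(T))\mid S\succsim T\}$.
\end{itemize}
\end{definition}

\begin{remark}
Clearly, IIC implies INDS. The axiom SSI \cite{SAM} says that the outcome for $(x,y)$ is unchanged when a family of tied coalitions, in which $x$ and $y$ occur equally often, is moved into another equivalence class. It also implies INDS, because the nondiscriminating coalitions can be moved one by one into the class of $\{x\}$.
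\end{remark}

\begin{definition}
Let $\emptyset\neq J\subseteq[n-1]$, and let $\Sigma_1\succ\dots\succ\Sigma_l$ be the equivalence classes of $\succsim$. Put $x_i:=|\{S\in\Sigma_i\mid x\in S,\ |S|\in J\}|$. The SRS $R^{L,J}$ ranks $x$ above $y$ if $x_i>y_i$ at the first index where the two numbers differ. The SRS $R^{DL,J}$ ranks $x$ above $y$ if $x_i<y_i$ at the last such index. Both give indifference if there is no such index.
\end{definition}

For $J=[n-1]$, these are lex-cel and dual lex-cel. All of them satisfy INDS, WP, and NT.

Now let $\succsim$ be linear. A coalition $S\neq\emptyset,X$ \textit{wins} if $S\succ X\setminus S$, and \textit{loses} otherwise. Its \textit{role} is $(|S|,\mathrm{win})$ or $(|S|,\mathrm{lose})$ accordingly. The \textit{tally} of $(x,y)$ is the vector $(t_1,\dots,t_{n-1})$, where $t_k$ counts the winning coalitions of size $k$ that contain $x$ but not $y$.

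\begin{definition}
An \textit{extremal criterion} consists of a direction, \textit{top} or \textit{bottom}, and a map $\varepsilon$ from roles to $\{-1,0,1\}$ with $\varepsilon(k,\mathrm{win})\,\varepsilon(n-k,\mathrm{lose})=0$ for all $k$. It is \textit{positive} if $\varepsilon\geq0$. A coalition $S$ is \textit{marked} if the sign $\varepsilon(S)$ of its role is nonzero. The \textit{vote} of a marked discriminating coalition $S$ is $\varepsilon(S)$ if $x\in S$, and $-\varepsilon(S)$ if $y\in S$.

For $(x,y)$, a top criterion returns the vote of the best marked discriminating coalition. A bottom criterion returns the opposite of the vote of the worst one. Both return $0$ if there is none.
\end{definition}

Thus, lex-cel is the positive top criterion that marks all winners, and dual lex-cel is the positive bottom criterion that marks all losers.

\begin{definition}
An SRS on $\lin$ is \textit{two-stage} if one can assign to each tally either a constant in $\{-1,0,1\}$ or an extremal criterion, so that the outcome for every pair is given by the item assigned to its tally.
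\end{definition}

\begin{example}\label{example:contest}
Let $w(x)$ be the number of winning coalitions containing $x$. The \textit{contest rule} $R^C$ ranks individuals by $w$ and breaks ties by lex-cel. It is approval voting \cite{BF} in which each division of $X$ into two teams approves the members of the better team. It is two-stage because $w(x)-w(y)=2\sum_kt_k-2^{n-2}$. It satisfies WP because, under the hypothesis of WP, $S+x$ wins whenever $S+y$ does.

More generally, one may weight the wins by size and break ties by any extremal criterion. The result is transitive, since a criterion is represented by the score $\sum_{S\ni x}\varepsilon(S)2^{\rho(S)}$ or $-\sum_{S\ni x}\varepsilon(S)2^{-\rho(S)}$, where $\rho(S)$ counts the coalitions below $S$.
\end{example}

\section{Results}\label{section:results}

\subsection{Main theorem}

\begin{theorem}\label{theorem:main}
Let $n\geq5$, and let $R$ be an SRS on $\lin$.
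\begin{itemize}
\item[(i)] $R$ satisfies INDS and NT if and only if it is two-stage.
\item[(ii)] If $R$ satisfies INDS and WP, then it satisfies NT, never ties two distinct individuals, and is two-stage with positive criteria.
\end{itemize}
\end{theorem}

The idea is that a third individual divides the data on $x$ and $y$ into two halves. Transitivity allows each half to enter the comparison only through a level and one decisive value. Many different divisions must give the same answer, and this forces the decisive value to be extreme.

Represent $\succsim$ by a function $v:\mathfrak{X}\to\mathbb{R}$. The \textit{ballot} of $S$ is $(|S|,v(S),v(X\setminus S))$. A ballot $c=(j,a,b)$ has \textit{type} $j$, \textit{own entry} $a$, and \textit{opposing entry} $b$. Its \textit{reversal} is $\bar c:=(n-j,b,a)$. A \textit{translate} is obtained by adding one constant to all entries. In this subsection, the entries used in any one comparison are pairwise distinct.

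Fix distinct $x,y,z$, and put $Y:=X\setminus\{x,y\}$ and $Z:=Y\setminus\{z\}$. The \textit{file} of $(x,y)$ is the list $M=(c_S)_{S\subseteq Y}$ of the ballots of the coalitions $S+x$. The \textit{record} of $u\in\{x,y,z\}$ is the list $p^u=(p^u_T)_{T\subseteq Z}$ of the ballots of the coalitions $T+u$. The three records involve disjoint sets of coalitions, so they can be chosen freely. Moreover,
\begin{equation}\label{eq:file}
c_T=p^x_T,\qquad c_{Y\setminus T}=\overline{p^y_T}\qquad(T\subseteq Z).
\end{equation}
Under INDS, the outcome for $(x,y)$ is a function $f(M)=W_{xy}(p^x,p^y)$, and similarly for the other pairs in $\{x,y,z\}$. These functions depend only on the order of the entries.

For a record $q$, let $q^+$ be obtained by slightly raising its own entries and lowering its opposing entries. Let $q^-$ be obtained by the opposite change. WP ranks an individual with record $q^+$ above one with record $q$, and the latter above one with record $q^-$.

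\begin{lemma}\label{lemma:neutral}
On $\lin$, INDS and WP imply NT and exclude ties.
\end{lemma}
\begin{proof}
Give $x,y,z$ the records $p,q,q^-$. By transitivity, $W_{xy}(p,q)\geq0$ implies $W_{xz}(p,q)=W_{xz}(p,q^-)=1$. Using $q^+$, we see that $W_{xy}(p,q)\leq0$ implies $W_{xz}(p,q)=-1$. Hence $W_{xy}=W_{xz}$, and this function never vanishes.

Since $x,y,z$ are arbitrary, the condition of NT holds for every pair and every transposition that moves exactly one member of the pair. Start from $\{x,y\}$ and let $z'\in Z$. Applying $(y\,z),(z\,z'),(z'\,y)$ in this order gives $(z\,z')$. Applying $(y\,z),(x\,y),(x\,z)$ gives $(x\,y)$. Each step moves exactly one member of the current pair. Thus the condition holds for all transpositions.
\end{proof}

For the remaining lemmas, assume INDS and NT. The six functions $W_{uu'}$ then coincide with one function $W$. It satisfies $W(q,p)=-W(p,q)$ and is transitive on records with disjoint entries.

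The next lemma is a version of the positional dictatorship theorems \cite{Gevers,Roberts} without a Pareto condition; see also \cite{Rama}. We include a proof.

\begin{lemma}\label{lemma:key}
Every record $p$ has a \emph{level} $\beta(p)\in\mathbb{Z}$, a \emph{slope} $\delta(p)\in\{-1,0,1\}$, and, if $\delta(p)\neq0$, a distinguished entry $\kappa(p)$, its \emph{key}. The level and the position of the key depend only on the order of the entries of $p$, the slope depends only on the level, and
\begin{equation}\label{eq:key}
W(p,q)=\begin{cases}
\sgn(\beta(p)-\beta(q))&\text{if }\beta(p)\neq\beta(q),\\
\delta(p)\sgn(\kappa(p)-\kappa(q))&\text{if }\beta(p)=\beta(q),
\end{cases}
\end{equation}
where the second line is $0$ if $\delta(p)=0$. If a type-preserving permutation $\tau$ of the ballots satisfies $W(\tau p,\tau q)=W(p,q)$ for all $p,q$, then $p$ and $\tau p$ have the same level and key value.
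\end{lemma}
\begin{proof}
Write $p\succeq p'$ if $W(p,q)\geq W(p',q)$ for all $q$ sharing no entry with $p$ or $p'$. Small perturbations do not change $W$, so $\succeq$ is transitive. It is complete: if $W(p,q)>W(p',q)$ and $W(p,r)<W(p',r)$, a small perturbation $p''$ of $p'$ would give both $W(p,p'')=1$ and $W(p,p'')=-1$.

This weak order extends $W$. Indeed, $W(p,p')\geq0$ implies $p\succeq p'$. If $W(p,p')=1$, then one of the two small translates $r=p'\pm s$ satisfies $W(p',r)\leq0<W(p,r)$, because $W(p',p'+s)=-W(p',p'-s)$. Also, $\succeq$ is invariant under the group $G$ of increasing bijections of $\mathbb{R}$.

A \textit{cell} is the set of records with a given order of entries. It is an open convex subset of some $\mathbb{R}^N$, and $G$ acts transitively on it. Fix a cell, and let $h(u)\in\{-1,0,1\}$ compare $p+su$ with $p$ for small $s>0$. By invariance, $h(u)$ depends only on the signs of the coordinates of $u$. Subdividing a segment shows that $h(q-p)$ compares $q$ with $p$ for any $p,q$ in the cell. Hence $h$ defines a translation-invariant weak order on $\mathbb{R}^N$.

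Let $e$ be a greatest vector among the signed unit vectors $\pm e_i$. If $h(e)=0$, then $h\equiv0$, and the cell gets slope $0$. Otherwise write $e=\delta e_k$. We have $h(e\pm e_i)\geq0$ for $i\neq k$. Any $u$ with $\delta u_k>0$ is a sum of a positive multiple of $e$ and of vectors with the signs of $e\pm e_i$. Thus $h(u)=1$, and the cell gets slope $\delta$ and key position $k$.

Say that a cell $O$ is at least as high as $O'$ if $p\succeq q$ for some $p\in O$ and $q\in O'$. By transitivity of the action, this is a weak order on cells. Let $\beta$ represent it. The first line of \eqref{eq:key} follows.

Suppose $\beta(O)=\beta(O')$. Then each record of either cell lies weakly between two records of the other. So if one slope is $0$, all these records are indifferent. Otherwise let $\delta$ be the slope of $O$. For $q\in O'$, there is a unique real $\lambda(q)$ such that $p\in O$ is better than $q$ when $\delta(\kappa(p)-\lambda(q))$ is positive, and worse when it is negative. We have $\lambda(gq)=g(\lambda(q))$ for $g\in G$. Hence $\lambda(q)$ is an entry of $q$, in the same position throughout $O'$. If $\delta(\lambda(q)-\lambda(q'))>0$, some $p\in O$ is worse than $q$ and better than $q'$. Therefore $O'$ has key $\lambda$ and slope $\delta$, which proves \eqref{eq:key}.

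Finally, $\tau$ preserves $\succeq$ and has finite order, so $p$ and $\tau p$ are indifferent.
\end{proof}

\begin{lemma}\label{lemma:anonymous}
Permuting ballots of the same type in a file does not change $f$.
\end{lemma}
\begin{proof}
Take distinct $i,i'\in Y$ and put $V:=Y\setminus\{i,i'\}\neq\emptyset$. Call $\mathcal{H}\subseteq2^V$ \textit{good} if exchanging $c_{S+i}$ and $c_{S+i'}$ simultaneously for all $S\in\mathcal{H}$ never changes $f$. Good families are closed under symmetric difference, and $2^V$ is good by NT.

Suppose that $\mathcal{H}$ is good and closed under complementation in $V$. Use any $z\in V$ as the third individual. By \eqref{eq:file}, the exchange acts on $p^x$ and $p^y$ by the same permutation. By Lemma \ref{lemma:key}, applying it to $p^x$ alone does not change $f$. Hence $\mathcal{H}_z:=\{S\in\mathcal{H}\mid z\notin S\}$ is good, and so is $\mathcal{H}\setminus\mathcal{H}_z$.

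Given $S\subseteq V$, choose a minimal such $\mathcal{H}$ containing $S$. For $z,z'\in V$, the members of $\mathcal{H}$ containing exactly one of $z,z'$ form the family $\mathcal{H}_z\triangle\mathcal{H}_{z'}$. Both this family and the rest of $\mathcal{H}$ are good and closed under complementation. By minimality, all members of $\mathcal{H}$ separate the same pairs, so $\mathcal{H}=\{S,V\setminus S\}$. The preceding paragraph now shows that $\{S\}$ is good. These single exchanges generate all type-preserving permutations.
\end{proof}

We may therefore regard files and records as sets of ballots, with $W(p,q)=f(p\cup\bar q)$. By Lemma \ref{lemma:key}, levels and keys do not depend on the labelling. Any expression $M=p\cup\bar q$ with records $p,q$ is a \textit{splitting} of $M$ into two \textit{halves}.

A record has $\binom{n-3}{j-1}$ ballots of type $j$. This number is $1$ for $j=1$ and $j=n-2$, is $0$ for $j=n-1$, and is at least $2$ otherwise. A file has one ballot of type $1$ and one of type $n-1$, its two \textit{singleton ballots}. Hence any two ballots of a file can be put in different halves. They can also be put in the same half, unless they are the two singleton ballots.

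The \textit{sign} of a record is its slope if the key is an own entry, and the opposite of its slope otherwise. A \textit{swap} exchanges the values of two entries of different ballots that are adjacent in the order. Entries keep their names when their values change. By \eqref{eq:key}:
\begin{itemize}
\item[(P)] If a swap of an entry $\alpha$ of $p$ with an entry $\gamma$ of $q$ changes $W(p,q)$, then the levels are equal, the keys are $\alpha$ and $\gamma$, and the outcome is $\delta(p)\sgn(\alpha-\gamma)$.
\end{itemize}

Call $E\subseteq p$ \textit{balanced} if $p^E:=(p\setminus E)\cup\bar E$ is a record. If $E'\subseteq q$ has the same numbers of ballots of each type as $E$, splitting the same file in two ways gives
\begin{equation}\label{eq:resplit}
W(p,q)=W\big((p\setminus E)\cup\overline{E'},\ (q\setminus E')\cup\bar E\big).
\end{equation}
Below, ``the same key'' includes the case where neither object has a key.

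\begin{lemma}\label{lemma:swap}
If $E\subseteq p$ is balanced, then $p$ and $p^E$ have the same key and sign. If $p'$ arises from $p$ by a swap of $\eta$ and $\zeta$, then one of the following holds.
\begin{itemize}
\item[(a)] The levels are equal, and the keys are the same or both lie in $\{\eta,\zeta\}$.
\item[(b)] One record has key $\eta$, the other has key $\zeta$, and their slopes are opposite. The higher level belongs to the record in which the entry associated with slope $1$ is the larger of the two.
\end{itemize}
\end{lemma}
\begin{proof}
In \eqref{eq:resplit}, let $q$ be a small perturbation of $p$, and let $E'$ correspond to $E$. The left side is $-\delta(p)$ times the sign of the displacement of the key of $p$. Both records on the right lie in the cell of $p^E$. The right side is therefore the same expression for $p^E$, multiplied by $-1$ if its key lies in $\bar E$. The displacements are arbitrary, so the first claim follows.

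For the second claim, we find a balanced $E$ containing exactly one of the two ballots involved. One of them has a type $j\geq2$. Take it alone if $j=n/2$, and otherwise together with an uninvolved ballot of type $n-j$. This fails only if $j=2$ and the other involved ballot has type $n-2$. In that case, take the latter together with an uninvolved ballot of type $2$. Say that $\zeta$ lies in $E$.

We may assume that $|\eta-\zeta|$ is much smaller than $s>0$, and that $s$ is much smaller than all other gaps. Let $q=p\pm s$. On the right of \eqref{eq:resplit}, the first record holds $\eta$ and the copy of $\zeta$, and the second holds $\zeta$ and the copy of $\eta$. They lie in the cells of $p^E$ and $(p')^E$, in some order.

Suppose $W(p',q)\neq W(p,q)$ for one choice of $q$. By (P), these two records have keys $\eta$ and $\zeta$ and a common slope $\delta$, and the outcome is $\delta\sgn(\eta-\zeta)$. By the first claim, one of $p,p'$ has key $\eta$ and slope $\delta$, and the other has key $\zeta$ and slope $-\delta$. Their levels differ, and the comparison with $q$ gives (b).

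Otherwise $W(p',p\pm s)=\mp\delta(p)$. By \eqref{eq:key}, the levels of $p$ and $p'$ are equal, and their keys, if any, are within $s$ of each other. This gives (a).
\end{proof}

For ballots $c,d$ of the same type, write $[Q,c,d]$ for a record $Q\cup\{c,\bar d\}$. Splitting one file in two ways gives
\begin{equation}\label{eq:exchange}
W([Q,c,c'],[Q',d,d'])=W([Q,c,d],[Q',c',d']).
\end{equation}

\begin{lemma}\label{lemma:clone}
Suppose that $p=[Q,c,d]$ has no key in $\bar d$. Let $c^*$ be a small translate of $c$ and $p^*:=[Q,c,c^*]$. Then $p^*$ has the same sign as $p$, and the same key up to replacing an entry of $c$ by its copy in $c^*$.
\end{lemma}
\begin{proof}
Subscripts denote small perturbations. By \eqref{eq:exchange},
\[
W([Q_1,c_1,c_2],[Q_2,d_1,d_2])=W([Q_1,c_1,d_1],[Q_2,c_2,d_2]).
\]
Both records on the right lie in the cell of $p$. If $p$ has no key, the outcome is $0$, so $p^*$ has no key. Otherwise, let $p$ have key $\alpha$ and slope $\delta$. The outcome is then $\delta\sgn(\alpha_1-\alpha_2)$. If $\alpha$ lies in $Q$, apply (P) to the left side.

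Suppose that $\alpha$ lies in $c$, and fix $r:=[Q_2,d_1,d_2]$. We have shown that $[Q_1,c_1,c_2]$ is better than $r$ if $\delta(\alpha_1-\alpha_2)>0$, and worse otherwise. Now let $[Q_1,c_1,c_2]$ be any small perturbation of $p^*$ with $\delta(\alpha_1-\alpha)>0$ and $\delta(\alpha_2-\alpha^*)<0$. By \eqref{eq:exchange} and transitivity through $r$,
\[
W([Q_1,c_1,c_2],p^*)=W([Q_1,c_1,c],[Q,c_2,c^*])=1.
\]
The other displacements are arbitrary. Hence $p^*$ has key $\alpha$ and slope $\delta$, or key $\alpha^*$ and slope $-\delta$. Since $c^*$ occurs reversed, the sign is unchanged in both cases.
\end{proof}

Lemma \ref{lemma:clone} lets us define keys for smaller collections. A \textit{contest} is a ballot considered up to reversal. The \textit{kind} of $(j,a,b)$ is the size of its winner, namely $j$ if $a>b$ and $n-j$ otherwise. Its \textit{group} is $\{j,n-j\}$. The entries of a contest of kind $k$ have the roles $(k,\mathrm{win})$ and $(n-k,\mathrm{lose})$. A record has one \textit{singleton contest}, of group $\{1,n-1\}$. As $n\geq5$, it has at least three contests in every other group.

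A \textit{configuration} is a set of contests that has, in each group, at least one contest and at most as many as a record. Turn it into a record by replacing each contest by one or more small translates and orienting them. Define the key of the configuration as the entry whose copy is the key of this record, and give it the sign of this record.

The orientation is immaterial by Lemma \ref{lemma:swap}. So are the multiplicities. Indeed, if a contest has at least two copies, one of them does not hold the key, and Lemma \ref{lemma:clone} lets us replace it by a copy of any other contest in its group. The same two lemmas give the following rules.
\begin{itemize}
\item[(D)] Deleting a contest that does not hold the key and is not alone in its group preserves the key and the sign.
\item[(C)] A swap preserves the key, except that it may pass from one swapped entry to the other. In particular, translating contests upward never lowers the value of the key.
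\end{itemize}
For (D), give the deleted contest a single copy. For (C), swap the copies one pair at a time.

\begin{lemma}\label{lemma:extreme}
Let $\mathcal{K}$ be the set of kinds occurring in some configuration. There is an extremal criterion $\Gamma_{\mathcal{K}}$, marking only entries of kinds in $\mathcal{K}$, such that the following holds for every configuration $C$ whose kinds belong to $\mathcal{K}$. If $\Gamma_{\mathcal{K}}$ marks no role, then $C$ has no key. If $C$ has a marked entry, then its key is the largest marked entry (top direction) or the smallest one (bottom direction), and its sign is the sign of that entry.
\end{lemma}
\begin{proof}
Call a configuration \textit{basic} if it has exactly one contest of each kind in $\mathcal{K}$. Each group has at most two kinds, so there is room for one more contest of any nonsingleton kind. By (C), either all basic configurations have a key or none does. If none does, neither does $C$: otherwise (D) would reduce it to a subconfiguration of a basic one while keeping its key. In that case we mark nothing. Assume now that basic configurations have keys. Call a kind \textit{active} if it holds the key in one of them.

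\textit{Step 1: the direction.} Let a nonsingleton contest $c$ hold the key in a basic configuration $D\cup\{c\}$. Let $c^\top$ and $c^\bot$ be translates of $c$ far above and far below all entries. By (D), $D\cup\{c^\top,c^\bot\}$ has a key. If it were in $D$, it would be the key of both $D\cup\{c^\top\}$ and $D\cup\{c^\bot\}$. By monotonicity it would be the key of $D\cup\{c\}$, a contradiction. Call the kind of $c$ \textit{high} if the key is in $c^\top$, and \textit{low} if it is in $c^\bot$. Mark the role of this key.

By (C) and (D), a contest of a high kind that lies above all others holds the key at its marked entry. This is true in a basic configuration, and also after adding a second contest of that kind. The dual statement holds for low kinds. So a high and a low kind cannot coexist. By symmetry, assume that no kind is low. Translating the other contests downward shows that, in the configurations just mentioned,
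\begin{equation}\label{eq:lower}
\text{the key is at least the marked entry of the contest considered.}
\end{equation}

\textit{Step 2: basic configurations.} Let $C$ be basic with key $\alpha$. Let $d$ be a nonsingleton contest of $C$ not containing $\alpha$. The key of $C\cup\{d^\bot\}$ is not in $d^\bot$. For a high kind this follows from \eqref{eq:lower}, and for an inactive kind it follows by deleting $d$. Applying (D) twice, we can replace $d$ by $d^\bot$ without changing the key. Thus all such contests can be sent to the bottom.

If $\alpha$ is in the singleton contest, it follows that $\alpha$ is the key whenever that contest lies above all others. So at most one entry of the singleton contest is ever the key of a basic configuration. Mark its role. Then \eqref{eq:lower} holds for it in basic configurations as well.

If $\alpha$ is in another contest, translate the singleton contest to the bottom too. Its marked entry, if any, is already below $\alpha$, and its unmarked entries cannot take the key. So $\alpha$ is the key when its contest lies above all others, and therefore $\alpha$ is marked. By \eqref{eq:lower}, the key of every basic configuration is its largest marked entry.

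Turn basic configurations into records with fixed multiplicities and orientations. Two of them whose keys have the same kind are joined by swaps that never change the key. By Lemma \ref{lemma:swap}, they have the same sign. Assign this sign to the marked role.

\textit{Step 3: other configurations.} Let $c\in C$ hold the largest marked entry. Let $d$ hold the key, with $d:=c$ if there is no key. By (D), we may assume that no kind is repeated, except that $c$ and $d$ may be distinct and of the same kind. Add the missing kinds of $\mathcal{K}$ at the bottom to obtain $C'$.

If $C'$ is basic, its key is the marked entry of $c$. Otherwise, deleting one of $c,d$ that does not hold the key of $C'$ shows that this key is marked and has the assigned sign. By \eqref{eq:lower}, it is again the marked entry of $c$. Deleting the added contests completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
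Tallies and criteria use only the ranking of the discriminating coalitions, and they make no reference to names. This proves the `if' part of (i).

For the `only if' part, fix a tally on which $f$ is not constant. By Lemma \ref{lemma:anonymous}, we may fix which entry wins in each ballot. Any two such files are joined by swaps. Call a swap that changes $f$ a \textit{pivot}, and let $\Pi$ be the set of entries that take part in some pivot.

\textit{Step 1: arbitrary splittings.} Fix a splitting $p\cup\bar q$. Each half has a fixed set of kinds, so Lemma \ref{lemma:extreme} gives it a direction and marked entries, at most one per ballot. Its key is the marked entry furthest ahead in that direction, which we call its \textit{leader}. Each marked entry gives a fixed slope when it leads. Its vote is that slope if it is in $p$, and the opposite if it is in $q$.

Records with the same leader are joined by swaps that keep the leader, and any two marked entries can exchange the lead by a swap. Hence Lemma \ref{lemma:swap} gives:
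\begin{itemize}
\item[(L)] The level of a half depends only on its slope. If both slopes $\pm1$ occur, then slope $1$ gives the higher level for the top direction and the lower level for the bottom direction.
\end{itemize}
A pivot either exchanges the two leaders, as in (P), or falls under Lemma \ref{lemma:swap}(b) within one half. Therefore:
\begin{itemize}
\item[(H)] An entry taking part in a pivot is marked in its half, and no marked entry of that half other than its partner is ahead of it. Its vote is $1$ if and only if the outcome is larger when it is above its partner.
\end{itemize}
In particular, the vote and sign of an entry of $\Pi$ do not depend on the splitting. Applying (H) to a half containing two given entries, we obtain:
\begin{itemize}
\item[(M)] Let $\eta,\theta\in\Pi$ be distinct entries whose ballots can be put in one half. There cannot be both a pivot involving one of them with the other above the swapped pair, and a pivot involving one of them with the other below the swapped pair.
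\end{itemize}

\textit{Step 2: a common direction.} Take a splitting that separates the entries $\alpha,\gamma$ of some pivot. Let $A\ni\alpha$ and $B\ni\gamma$ be the sets of marked entries of $p$ and $q$. By (P) and (L), $\alpha$ and $\gamma$ have a common slope $\delta$, and the levels are equal whenever both leaders have slope $\delta$.

Every $\eta\in A$ takes part in a pivot. If its slope is $\delta$, let $\eta$ and $\gamma$ lead and be adjacent. If its slope is $-\delta$, let $\gamma$ lead $B$ and let $\eta,\alpha$ exchange the lead of $A$. When $\eta$ leads, the levels differ and the position of $\gamma$ is irrelevant. When $\alpha$ leads, the outcome is $\delta\sgn(\alpha-\gamma)$. A suitable position of $\gamma$ thus makes this exchange a pivot. The same holds for $B$, so $\Pi=A\cup B$. In these pivots, all marked entries other than $\eta,\alpha,\gamma$ can be placed arbitrarily far behind, according to the directions of their halves.

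Among the splittings that separate a pivot, fix one minimizing $\min(|A|,|B|)$. A half with one marked entry can be given either direction. Suppose that $|A|,|B|\geq2$ and that the directions differ. For $\eta\in A\setminus\{\alpha\}$ and $\theta\in B\setminus\{\gamma\}$, the pivots just constructed contradict (M), unless $\eta$ and $\theta$ lie in the two singleton ballots. Hence $A=\{\alpha,\eta\}$, $B=\{\gamma,\theta\}$, and $\alpha,\gamma$ can be put in one half. The other half then contains exactly one entry of $\Pi$. This new splitting separates every pivot of that entry, contrary to minimality. So the two halves have a common direction. We treat the top direction; the other is symmetric.

\textit{Step 3: the outcome is the vote of the largest entry of $\Pi$.} If the levels are equal, this follows from \eqref{eq:key}. If the leaders of $A$ and $B$ have slopes $\delta$ and $-\delta$, respectively, then both votes are $\delta$, and (L) gives the outcome $\delta$. The opposite case is symmetric.

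It remains to exclude that leaders $\eta\in A$ and $\theta\in B$, both of slope $-\delta$, give different levels. The outcome would then be constant when they lead. Exchanging the names of the halves if necessary, assume that it is $\delta$. Put $\eta$ above all other marked entries. Passing the lead of $B$ from $\gamma$ to $\theta$ changes the outcome from $-\delta$ to $\delta$. By Step 2, there is also a pivot of $\gamma,\theta$ with $\eta$ far below. One of $\gamma,\theta$ is not in a singleton ballot, so this contradicts (M).

\textit{Step 4: only roles matter.} Let $\eta\in\Pi$, and let $\theta$ be another entry with the same role. We show that $\theta\in\Pi$ and that it has the same sign.

Suppose first that they can be put in one half. Both are marked there, with the same sign. If $\theta\notin\Pi$, then neither entry of its ballot is in $\Pi$. At a pivot of $\eta$, we could move that ballot far ahead without changing either outcome, contrary to (H).

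Otherwise they lie in the two singleton ballots, which then have the same kind. So Lemma \ref{lemma:extreme} applies to the set $\mathcal{K}$ of all kinds in the file. Since our halves have keys, $\Gamma_{\mathcal{K}}$ marks some entry of the file. In some splitting, the half containing $\eta$ contains such an entry, and its key is then given by $\Gamma_{\mathcal{K}}$. By (H), $\Gamma_{\mathcal{K}}$ marks $\eta$, and hence also $\theta$. Thus $\Gamma_{\mathcal{K}}$ gives the keys and signs of both halves of our fixed splitting, and the claim follows.

Each ballot has at most one entry in $\Pi$. Steps 3 and 4 therefore show that $f$ is given by an extremal criterion on this tally. By NT, the same assignment serves all pairs. This proves (i).

For (ii), use Lemma \ref{lemma:neutral} and (i). WP gives $W(p^+,p)=1$ for every record $p$, so all signs are positive.
\end{proof}

\subsection{Lex-cel and its dual}

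The conclusion of Theorem \ref{theorem:main}(ii) carries over to a ranking with ties whenever the way of breaking them is irrelevant.

\begin{proposition}\label{proposition:ties}
Let an SRS on $\weak$ satisfy INDS and WP. If $x$ is ranked above $y$ at every linear order refining $\succsim$, then $xP_\succsim y$.
\end{proposition}
\begin{proof}
Let $p,q$ be the records of $x,y$, now with ties allowed. Choose $p^-$ and $q^+$ so that all their entries are distinct. By Lemma \ref{lemma:neutral}, the SRS is neutral on linear orders, and by assumption $W(p^-,q^+)=1$. Give $x,y,z$ the records $q^+,q,p^-$. Then $z$ is above $x$, and WP puts $x$ above $y$. Now give $x$ the record $p$. By INDS, $z$ remains above $y$, and WP puts $x$ above $z$.
\end{proof}

In many applications, only teams of certain sizes are observed. For $K\subseteq[n-1]$, call an SRS \textit{$K$-based} if it depends only on the ranking of the coalitions whose sizes are in $K$.

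\begin{theorem}\label{theorem:teams}
Let $n\geq5$.
\begin{itemize}
\item[(i)] Let $\emptyset\neq K\subseteq[n-1]$, with $k+k'\neq n$ for all $k,k'\in K$. A $K$-based SRS on $\lin$ satisfies INDS and WP if and only if it is $R^{L,J}$ or $R^{DL,J}$ for some nonempty $J\subseteq K$.
\item[(ii)] Let $k\in[n-1]$ and $k\neq n/2$. A $\{k\}$-based SRS on $\weak$ satisfies INDS, WP, and NT if and only if it is $R^{L,\{k\}}$ or $R^{DL,\{k\}}$.
\end{itemize}
\end{theorem}
\begin{proof}
The `if' parts are immediate from the definitions.

Proof of (i): Fix $x,y$. Place the coalitions with sizes outside $K$ at the bottom, in a fixed order. This does not change the outcome, it fixes the tally, and it makes every coalition with size in $K$ win. By WP and the $K$-based property, both outcomes $\pm1$ occur. By Theorem \ref{theorem:main}, the tally is assigned a positive criterion under which both votes occur.

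Keeping the winners fixed, we can make any two marked coalitions with opposite votes adjacent and foremost. Swapping them changes the outcome, so both have sizes in $K$. Hence the marked discriminating coalitions are those with sizes in some nonempty $J\subseteq K$. The outcome is that of $R^{L,J}$ or $R^{DL,J}$, and NT extends this to all pairs.

Proof of (ii): If $k\in\{1,n-1\}$, there are only two discriminating coalitions of size $k$. WP decides when they are not tied, and INDS and NT give indifference when they are. Let $2\leq k\leq n-2$.

With ties allowed, $W$ is itself a weak order on all records. A permutation of ballots that preserves it sends each record to an indifferent one. So the proof of Lemma \ref{lemma:anonymous} applies, and \eqref{eq:exchange} holds for multisets of ballots. Thus
\[
W([Q,c,c],[Q,d,d])=W([Q,c,d],[Q,c,d])=0.
\]
Hence a pair $c,\bar c$ in a file can be replaced by $d,\bar d$, for any $c,d$ of type $k$. Give all coalitions of other sizes the value $0$. Two tied discriminating coalitions of size $k$, one containing $x$ and the other $y$, then produce such a pair. They can therefore be slid together to any position.

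By (i), the SRS agrees on linear orders with one of the two stated rules, say $R^{L,\{k\}}$. If $x_i=y_i$ for all $i$, slide all these pairs into one class. INDS and NT give $xI_\succsim y$. If $x_i>y_i$ at the first difference, slide as many pairs as possible from $\Sigma_1,\dots,\Sigma_i$ into a new worst class. The best discriminating coalitions of size $k$ now all contain $x$, and Proposition \ref{proposition:ties} gives $xP_\succsim y$. The dual case is symmetric.
\end{proof}

Thus, in the setting of (ii), slide independence is a consequence of the other axioms.

\subsection{Independence and ceteris paribus comparisons}

Strengthening INDS to IIC brings back a dictator. This is related to the dictatorship of a coalition size found in \cite{MO}.

\begin{corollary}\label{corollary:IIC}
Let $n\geq5$, and let an SRS on $\lin$ or $\weak$ satisfy IIC and WP. Then either $\{x\}\succ\{y\}$ always implies $xP_\succsim y$, or $X\setminus\{y\}\succ X\setminus\{x\}$ always implies $xP_\succsim y$.
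\end{corollary}
\begin{proof}
Fix distinct $x,y,z$. Consider linear orders in which the larger of two complementary coalitions wins, and the one containing $z$ wins if the sizes are equal. Then $S+x$ and $S+y$ always have the same role, so WP yields both outcomes. Hence a positive criterion applies. As in the preceding proof, swapping any two marked coalitions with opposite votes can change the outcome. By IIC, they must form a CP comparison. So there is only one marked discriminating coalition containing $x$, which forces its size to be $1$ or $n-1$. NT on linear orders and Proposition \ref{proposition:ties} complete the proof.
\end{proof}

In particular, lex-cel and its dual violate IIC, contrary to the corresponding entries in Table 3 of \cite{SAM}. The characterizations in that paper do not use these entries.

Under INDS, we can measure how closely CP majority can be followed. Fix $x,y$, and let $m$ be the number of CP comparisons won by $x$ minus the number won by $y$. Let $a(R)$ be the probability that the outcome of $R$ for $(x,y)$ equals $\sgn m$, when $\succsim$ is uniformly distributed on $\lin$. This viewpoint is similar to Kalai's treatment of Arrow's theorem \cite{Kalai}.

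\begin{theorem}\label{theorem:CP}
Let $a_n$ be the maximum of $a(R)$ over the SRSs on $\lin$ that satisfy INDS and at least one of NT and WP. Then
\[
\lim_{n\to\infty}a_n=\lim_{n\to\infty}a(R^C)=\frac12+\frac1\pi\arcsin\frac23=0.732\ldots
\]
For lex-cel, the corresponding limit is $1/2$.
\end{theorem}
\begin{proof}
Draw the values $v(S)$ independently and uniformly from $[0,1]$. Let $\sigma$ specify which discriminating coalitions win, and put $\Delta:=w(x)-w(y)$.

\textit{Step 1: the best prediction from $\sigma$.} The pairs $\{S,Y\setminus S\}$ divide the file into $N=2^{n-3}$ independent blocks. In one block, let $a,a'$ be the values of $S+x,S+y$, and let $b,b'$ be those of $(Y\setminus S)+x,(Y\setminus S)+y$. The block contributes $\xi$ to $m$ and $\sigma_1+\sigma_2$ to $\Delta$, where
\[
\xi:=\sgn(a-a')+\sgn(b-b'),\quad\sigma_1:=\sgn(a-b'),\quad\sigma_2:=\sgn(b-a').
\]
We have $\mathbb{E}[\sgn(a-a')\sgn(a-b')]=1/3$, and so $\mathbb{E}[\xi\sigma_i]=2/3$. Also $\mathbb{E}[\xi^2]=2$, and reversing the order shows that $\mathbb{E}[\xi]=\mathbb{E}[\xi\sigma_1\sigma_2]=0$. Hence $\mathbb{E}[\xi\mid\sigma]=\frac23(\sigma_1+\sigma_2)$, and the mean conditional variance is $10/9$.

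By the law of large numbers and the Berry--Esseen theorem, outside a set of $\sigma$ of probability $o(1)$, the conditional distribution function of $m$ is uniformly within $o(1)$ of the normal one with mean $2\Delta/3$ and variance $10N/9$. Therefore
\begin{equation}\label{eq:predict}
\mathbb{E}\Big[\max_{e\in\{-1,0,1\}}\Pr(\sgn m=e\mid\sigma)\Big]=\Pr(\sgn m=\sgn\Delta)+o(1).
\end{equation}
The vector $(m,\Delta)/\sqrt{2N}$ converges in law to a pair of standard normal variables with correlation $2/3$. Their signs agree with probability $\frac12+\frac1\pi\arcsin\frac23$. Since $\Pr(\Delta=0)\to0$, this is also the limit of $a(R^C)$.

\textit{Step 2: the extremal stage does not help.} Given $\sigma$, the ballots are independent. By Theorem \ref{theorem:main}, the outcome is then constant or given by a fixed criterion. Let $M,M'$ be conditionally independent files given $\sigma$. We construct a file $M''$ with the same conditional law, with $f(M'')=f(M)$, and close to $M'$.

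In the constant case, take $M'':=M'$. Otherwise assume that the direction is top, and let $\lambda$ be the largest marked entry of $M$. Start from $M'$. Use the ballot of $M$ instead at the position holding $\lambda$, and at every position where the marked entry of $M'$ exceeds $\lambda$. Call the result $M''$. Given $\lambda$ and its position, the remaining ballots of $M$ are independent, with their marked entries conditioned to be below $\lambda$. The same is true of $M''$. So $M''$ has the required law, and $f(M'')=f(M)$.

If at least $i$ marked entries of $M'$ exceed $\lambda$, then the $i$ largest marked entries of the two files all belong to $M'$. This has probability at most $2^{-i}$, because corresponding ballots of $M$ and $M'$ can be exchanged independently without changing the law. Hence at most two ballots are replaced on average. Each changes $m$ by at most $4$, so $\mathbb{E}|m(M'')-m(M')|\leq8$.

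Since $m/\sqrt{2N}$ is asymptotically standard normal, it follows that, uniformly in $R$,
\[
a(R)=\Pr\big(f(M)=\sgn m(M')\big)+o(1).
\]
By conditional independence, the probability on the right is at most the left side of \eqref{eq:predict}. This proves the upper bound.

For lex-cel, the conditional probability that $f(M)=1$ is the fraction of ballots won by $x$. This fraction tends to $1/2$ in probability, which gives the last claim.
\end{proof}

\section{Conclusion}\label{section:conclusion}

For at least five individuals and strict coalitional rankings, INDS together with NT or WP confines an SRS to counting wins over complements and consulting one extreme coalition (Theorem \ref{theorem:main}). When complementary coalitions are not compared, only the second device is available, and WP yields lex-cel or its dual on a set of sizes (Theorem \ref{theorem:teams}). The first device yields the contest rule, which is asymptotically optimal for agreement with CP majority on uniformly random rankings (Theorem \ref{theorem:CP}).

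Some questions remain open. Theorem \ref{theorem:main} is a characterization among SRSs, which are transitive by definition. It does not list which assignments to tallies are transitive, although Example \ref{example:contest} shows that every criterion and every size-weighted count occurs. Rankings with ties are classified only in the setting of Theorem \ref{theorem:teams}(ii), and the cases $n=3$ and $n=4$ are not treated.

\end{document}
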